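# Two wrongs almost make a right: Approximate query preservation by ignoring and forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alglave and Cousot compress a rule system by ignoring some claims and merging others. Ignoring loses conclusions, and merging invents them. We show that the two errors can cancel. Draw the representation at random, independently of the facts. Allow each query to be invented with probability $\sigma$ and omitted with probability $\eta$, where $\sigma+\eta<1$. If the coarsest exact quotient has $N$ classes, then for fixed $\sigma$ every such representation needs $\Omega(\min\{N^{1-\sigma},1/\eta\})$ classes. Some acyclic systems with two-premise rules attain this bound. Without ignoring, $N^{1-\sigma}$ classes are always needed. For one-premise rules and fixed error bounds with $\eta>0$, the least size over all systems is $2^{\Theta(\sqrt{\log N})}$, and we determine the constant in the exponent.

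We then consider finite rule schemas over infinitely many identifiers, with nullary queries and only equality between identifiers. It is decidable whether such a schema has a finite approximate representation. If it has one, hashing the identifiers and ignoring claims that contain a collision achieves any positive error bound.

## 1. Introduction

We borrow Oma's passport application from Alglave and Cousot [1]. Suppose that it needs endorsements from two different referees. The app would like to forget who the referees are. It cannot do so exactly: once it merges two referees, it cannot tell two endorsements from one.

Hashing the referees into a hundred colours does not help by itself. A rule for two referees of the same colour becomes a rule with one premise, so a single endorsement is accepted. Now let the app also *ignore* every claim that a pair of equally coloured referees agrees. The faulty rules disappear. The app never accepts a single endorsement, it misses a given pair one time in a hundred, and its number of classes no longer depends on the number of referees.

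These are the two operations from which source-derived rules are built in [1]. That paper observes that their composition is in general neither sound nor complete. It also constructs the coarsest quotient that preserves designated queries exactly. We ask how much smaller a representation can be if it may occasionally err, and which rule systems benefit.

### 1.1 The results in brief

The *index* $N$ of a rule system is the number of classes in its coarsest exact quotient. A random representation is $(\sigma,\eta)$-*accurate* if, for each fact set and query, it reports an underivable query with probability at most $\sigma$ and omits a derivable one with probability at most $\eta$. We always assume $\sigma+\eta<1$.

**Contributions.**

- *Cancellation.* Merging alone needs at least $N^{1-\sigma}$ classes. Ignoring, followed only by exact merges, needs at least $(1-\sigma-\eta)(N-1)$. On the referee system the two together need $O(1/\eta)$ classes and invent nothing (Theorem 4.1).

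- *The largest possible saving.* For fixed $\sigma$, every system needs $\Omega(\min\{N^{1-\sigma},1/\eta\})$ classes, and some two-premise systems need no more (Theorem 4.2). For fixed $\sigma$ and $\eta>0$, the least size among one-premise systems is $2^{(1+o(1))\sqrt{\lambda\log N}}$, where $\lambda=(1-\sigma)\log\frac{1-\sigma}{\eta}$ (Theorem 4.3).

- *Forgetting identifiers.* For finite schemas with nullary queries over identifiers with equality, a decidable test separates two cases. Either no finite representation is accurate for any $\sigma+\eta<1$, or hashing achieves every error $\varepsilon>0$ with a number of classes polynomial in $1/\varepsilon$ (Theorem 5.3).

As in [1], fact sets are arbitrary and may contain internal conclusions or contradictions. We permit every identification that respects negation. The guarantees do not cover facts chosen with knowledge of the random draw. Proofs are in Appendix A.

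## 2. Rule Systems and Representations

### 2.1 Closure and index

Let $U$ be a finite or countable set of claims with an involution $\neg$. Let $R$ be a set of rules $P\to c$, with $P\subseteq U$ finite and $c\in U$. Write $C(B)$ for the least superset of $B$ closed under $R$. Fix queries $Q\subseteq U$ with $\neg Q=Q$. Following [1], define

$$x\sim y\iff \forall H\subseteq U.\ Q\cap C(H\cup\{x\})=Q\cap C(H\cup\{y\}),$$

$$x\,E^*\,y\iff x\sim y\ \wedge\ \neg x\sim\neg y .$$

The *index* is $N=|U/E^*|$, which may be infinite. For finite $U$, Alglave and Cousot prove that $E^*$ is the coarsest negation-congruent equivalence whose quotient rules answer all queries exactly on all fact sets.

### 2.2 Random representations

A *representation* $\omega=(S,E)$ consists of a scope $S\subseteq U$ closed under negation and a negation-congruent equivalence $E$ on $S$. It stores a fact set $B$ as

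$$\alpha(B)=\{[x]_E\mid x\in B\cap S\}.$$

Its *source rules* are the rules $\alpha(P)\to[c]_E$ for those $P\to c$ in $R$ with $P\cup\{c\}\subseteq S$. This is the system $\mathit{forget}(\mathit{ignore}(R))$ of [1].

The representation *reports* $q$ on $B$ if $q\in S$ and the source rules derive $[q]_E$ from $\alpha(B)$. A derivation that stays inside $S$ maps to a derivation by the source rules.

**Definition 2.1 (Accuracy).** A *random representation of size $m$* is a probability distribution on representations with at most $m$ classes, for which the events $x\in S$ and $x\,E\,y$ are measurable. It is $(\sigma,\eta)$-*accurate* if, for every $B\subseteq U$ and $q\in Q$,

$$q\notin C(B)\ \Rightarrow\ \Pr[q\text{ is reported on }B]\le\sigma,$$

$$q\in C(B)\ \Rightarrow\ \Pr[q\text{ is not reported on }B]\le\eta .$$

Since derivations are finite and $U$ is countable, accuracy on finite fact sets implies accuracy on all fact sets.

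Throughout, put

$$\tau=1-\sigma,\qquad \delta=\eta/\tau<1.$$

Logarithms have base 2, $h$ is binary entropy, $[n]=\{1,\dots,n\}$, and $1/0=\infty$.

## 3. What a Representation Must Distinguish

Fix a $(\sigma,\eta)$-accurate random representation of finite size $m$. The results of this section use only that the reports are determined by $\omega$ and $\alpha(B)$. Our lower bounds therefore also hold if any other decoder replaces the source rules.

### 3.1 Separators

A set is *$q$-free* if its closure omits $q$. A *separator* is a maximal $q$-free set for some $q\in Q$, or the image of such a set under negation. A set $D$ *hides* $x$ if $\alpha(D\cup\{x\})=\alpha(D)$.

**Lemma 3.1 (Separators).**

(a) If $x\,E^*\,y$ fails, some separator contains exactly one of $x,y$.

(b) For each separator $D$ there is an event $G_D$ with $\Pr[G_D]\ge\tau$ such that, for every $x\notin D$,
$$\Pr[G_D\text{ and }D\text{ hides }x]\le\eta .$$

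*Informally.* If the representation answers correctly on a maximal $q$-free set, it must notice each added claim or omit $q$. The event $G_D$ is the same for all added claims.

**Lemma 3.2 (Chains).** Let $y_1,\dots,y_k$ be claims and $D_1,\dots,D_k$ separators.

(a) If $y_i\notin D_i$ for all $i$ and $y_j\in D_i$ for all $i<j$, then $k\le m/(\tau-\eta)$.

(b) If $y_i\in D_i$ for all $i$, $y_j\notin D_i$ for all $i<j$, and $\eta(m+1)\le\tau^2/2$, then $k\le 2(m+1)/\tau^2$.

*Informally.* A long chain of the first kind cannot be compressed. A long chain of the second kind can, but it needs about $1/\eta$ classes.

### 3.2 Information

Let $X$ be a finite nonempty set of pairwise $E^*$-inequivalent claims. A *splitting tree* has root $X$ and singleton leaves. Each internal node $V$ has a separator $D_V$ and two nonempty children, $V\cap D_V$ and $V\setminus D_V$. Lemma 3.1(a) provides such a tree. Put

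$$\mu_V=|V|/|X|,\qquad p_V=|V\cap D_V|/|V| .$$

Sums over $V$ range over internal nodes. The sum $\sum_V\mu_V$ is the average depth of a leaf, and the chain rule for entropy gives

$$\sum_V\mu_V\,h(p_V)=\log|X|. \tag{1}$$

Consider a bit that equals 1 with probability $p$. A signal copies the bit, except that it turns 0 into 1 with probability $\delta$. Their mutual information is

$$J_\delta(p)=h\bigl(p+(1-p)\delta\bigr)-(1-p)\,h(\delta).$$

**Lemma 3.3 (Information).** For every splitting tree,

$$\log(m+1)\ \ge\ \tau\sum_V\mu_V\,J_\delta(p_V).$$

If $S=U$ always, $m+1$ may be replaced by $m$.

*Informally.* The class of a claim must answer the questions on its path. Invented conclusions can erase an answer, and omitted conclusions can corrupt it in one direction.

## 4. Ignorance and Forgetfulness Together

### 4.1 Cancellation

In the finite constructions, every listed claim has a fresh negation that occurs in no rule. Negations are ignored and merged in the same way as the claims they negate.

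The *referee system* on $n\ge2$ referees has $Q=\{q,\neg q\}$ and rules

$$\{x_i,x_j\}\to z_{ij},\qquad \{z_{ij}\}\to q\qquad(1\le i<j\le n).$$

**Theorem 4.1 (Cancellation).** In (a) and (b), consider any system of index $N$ with a $(\sigma,\eta)$-accurate random representation of size $m$.

(a) If $S=U$ always, then $m\ge N^{1-\sigma}$.

(b) If $E\subseteq E^*$ always, then $m\ge(1-\sigma-\eta)(N-1)$.

(c) The referee system has index at least $n$. For every $\eta>0$ it has a $(0,\eta)$-accurate random representation of size $2\lceil1/\eta\rceil+4$.

*Informally.* A size independent of the index requires both a restricted scope and inexact merges. The result can nevertheless be sound for the queries on every draw.

### 4.2 The largest possible saving

**Theorem 4.2 (Size of accurate representations).**

(a) For every system of index $N$, every $(\sigma,\eta)$-accurate random representation of size $m$ satisfies
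$$m+1\ \ge\ 2^{-12}\min\Bigl\{N^{1-\sigma},\ \frac{(1-\sigma)^2}{\eta}\Bigr\}.$$

(b) For every integer $N\ge2$ and all $\sigma+\eta<1$, some finite system of index at least $N$ has a $(\sigma,\eta)$-accurate random representation of size
$$O\bigl(\min\{N^{1-\sigma},1/\eta\}\bigr).$$
The constant depends only on $\sigma$. The system is acyclic, has at most two premises per rule, and has $Q=\{q,\neg q\}$.

*Informally.* Tolerating invented conclusions can lower the exponent of $N$. Tolerating omissions can remove the dependence on $N$. For the best possible systems, tolerating both gains only a constant factor over the better of the two.

For finite $U$ the bound also applies to deterministic representations under a random workload. If no random representation of size $m$ is $(\varepsilon,\varepsilon)$-accurate, the minimax theorem gives a distribution on pairs $(B,q)$ under which every representation with at most $m$ classes errs with probability greater than $\varepsilon$.

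### 4.3 Unary rules

Let $M_1(N)$ be the least size of a $(\sigma,\eta)$-accurate random representation of any finite system with index at least $N$ and at most one premise per rule. The number of queries is unrestricted.

**Theorem 4.3 (Unary rules).** Fix $\sigma\ge0$ and $\eta>0$ with $\sigma+\eta<1$. As $N\to\infty$,

$$\log M_1(N)=(1+o(1))\sqrt{\lambda\log N},\qquad \lambda=(1-\sigma)\log\frac{1-\sigma}{\eta}.$$

*Informally.* Some unary systems compress below every power of their index. A size independent of the index requires a rule that joins two premises.

## 5. Forgetting Identifiers

The preceding theorems bound the saving in terms of the index. We now determine which systems have finite representations when the rules are stated uniformly for all drafts, sources, or referees.

### 5.1 Schemas and hashing

Identifiers are natural numbers. A *schema* has finitely many predicates, of arity at most $a\ge1$, with an arity-preserving involution $\neg$. A claim applies a predicate to pairwise distinct identifiers. Queries are nullary claims.

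The schema also has finitely many *templates*. These are rules written with variables, with no variable repeated inside an atom. Let $v\ge1$ bound the number of variables in a template. The system $R$ contains all instances of the templates under substitutions that are injective on each atom. Recursion is allowed. Every permutation of the identifiers preserves $R$ and fixes the queries.

Repeated arguments and finitely many constants can be absorbed into predicate names. A disequality is expressed by routing a rule through a claim that lists both variables, as $z_{ij}$ does above.

*Hashing with $K$ colours* chooses $g(d)\in[K]$ uniformly and independently for each identifier $d$. The scope consists of the claims on whose identifiers $g$ is injective. Two claims in scope are merged when they have the same image under $g$. There are $O(K^a)$ classes.

### 5.2 Patterns and samples

A *pattern* is a claim in which some identifiers, possibly none, are replaced by stars. An *instance* is a claim obtained by filling the stars. The identifiers inserted are its *filling*.

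For a finite set $\Pi$ of patterns, let $\mathrm{all}(\Pi)$ be the set of all their instances. A *$t$-sample* of $\Pi$ consists of its starless members and $t$ instances of each other member, where all fillings are pairwise disjoint and avoid the identifiers of $\Pi$. Any two $t$-samples differ by a permutation of the identifiers.

We say that $\Pi$ *passes* if a $v$-sample of $\Pi$ derives the same queries as $\mathrm{all}(\Pi)$.

**Lemma 5.1 (Small samples).** A query derived from a $t$-sample of $\Pi$, for any $t$, is derived from a $v$-sample.

**Lemma 5.2 (Bounded covers).** From the schema one can compute a number $\beta$ with the following property. For every $B\subseteq U$ there are a set $\Pi$ of at most $\beta$ patterns and a $v$-sample $F$ of $\Pi$ such that

$$F\subseteq B\subseteq\mathrm{all}(\Pi).$$

*Informally.* Every fact set lies between two readings of a short description. The lower reading has no coincidences among unnamed identifiers, and the upper reading has all of them.

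### 5.3 The dichotomy

**Theorem 5.3 (Finite representations of schemas).** For a schema with nullary queries, the following are equivalent.

(a) For some $\sigma+\eta<1$ there is a $(\sigma,\eta)$-accurate random representation of finite size.

(b) Every finite set of patterns passes.

(c) Every set of at most $\beta$ patterns passes.

(d) There is a constant $\gamma$ such that, for all $K$ and $B$, hashing with $K$ colours reports exactly $Q\cap C(B)$ with probability at least $1-\gamma/K$.

Moreover, these conditions are decidable from the schema and $Q$.

*Informally.* If any finite representation has a fixed advantage over guessing, hashing achieves arbitrarily small error. It then gets the four-valued statuses of all queries right simultaneously with high probability.

**Corollary 5.4 (Dependence on the error).** Consider a schema with nullary queries and infinite index. Either it has no finite $(\varepsilon,\varepsilon)$-accurate random representation for any $\varepsilon<1/2$, or the least size is $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-a})$ as $\varepsilon\to0$.

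> *For Oma:* Let $\mathsf{Report}(d,d')$ say that referee $d$ endorsed her through intermediary $d'$. Require $k$ reports with no party in common, using the templates
> $$\{\mathsf{Report}(d_i,d_i')\mid i\in[k]\}\to\mathsf{Indep}(d_1,d_1',\dots,d_k,d_k')\to q .$$
> Every $\Pi$ passes: disjoint reports remain disjoint when their fillings are replaced by distinct sample fillings. The app may hash the parties.
>
> Now take the readiness rule of [1] and ask whether some draft is ready:
> $$\{\mathsf{PictureOK}(d),\mathsf{FormComplete}(d),\mathsf{Confirmed}(d)\}\to\mathsf{Ready}(d)\to q .$$
> The set $\{\mathsf{PictureOK}(*),\mathsf{FormComplete}(*),\mathsf{Confirmed}(*)\}$ does not pass, since the checks in a sample concern different drafts. No finite representation is accurate for this query, even with both error bounds at $49\%$.

## 6. Related Work

**Exact preservation.** The two abstractions, the quotient $E^*$, and its optimality among exact quotients are due to Alglave and Cousot [1]. Their construction draws on completeness and strong preservation in abstract interpretation [9, 16]. We measure how far below that optimum their own source rules can go with bounded error. Random interpretation [10] also admits a small probability of unsoundness, but randomises executions of a program.

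**Hashing and colour coding.** Making a small witness colourful by a random hash is the method of Alon, Yuster, and Zwick [2]. Theorem 4.1(c) expresses it through ignorance and forgetfulness. The closest precedent for Section 5 is the work of Chitnis et al. [6]. They colour vertices, keep an edge for each colour set, and use sunflowers to preserve small matchings and hitting sets. Bannach and Tantau [3] give syntactic conditions under which colour coding applies. Theorem 5.3 gives a decidable necessary and sufficient condition for recursive schemas, in a model that stores only which classes occur.

**Nonadaptive queries.** The stored set $\alpha(B)$ records disjunctions over disjoint sets of claims. Mande, Sanyal, and Sherif [13] study nonadaptive conjunction and disjunction queries, and obtain a linear lower bound from a long alternating chain. Lemma 3.2(a) uses the same kind of obstruction. Theorem 4.1(b) is the analogue of the linear bound for nonadaptive queries to single variables [14].

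**Entropy and filters.** The case $\eta=0$ of Lemma 3.3 is a form of Shearer's inequality [7]. Space bounds for approximate membership begin with Carter et al. [5]. Pagh and Rodler [15] allow two-sided error, and Guo and Li [11] determine its sharp rate as a Kullback–Leibler divergence and relate it to hallucination. Our unary construction uses the random covering familiar from that setting. Those bounds concern the memory needed for one stored set. Theorem 4.2(a) concerns the number of classes, holds for every rule system, and needs the chain bounds to control the accumulated information loss.

**Symmetry.** Lemma 5.1 is a pebble argument of the kind used for Datalog by Kolaitis and Vardi [12]. Lemma 5.2 iterates the greedy step of the sunflower lemma [8]. Computation on finitely many orbits is standard for sets with atoms [4].

## 7. Conclusion

Restricting the scope can remove the rules that a merge has made unsound. With bounded error, this allows a representation whose size is independent of the exact quotient. We have determined the largest possible saving, up to a constant factor for fixed $\sigma$ in general and to first order in the exponent for unary rules. For schemas with nullary queries, the existence of a finite representation is decidable, and hashing provides one whenever any exists.

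The decision procedure comes with no useful complexity bound, and Corollary 5.4 does not determine the exponent for each schema. All guarantees concern derivability. The source-support, witness, and authority checks of [1] remain separate obligations, and a report made with $\sigma>0$ does not by itself justify a sound acceptance.

## Appendix A. Proofs

The *label* $\ell(x)$ is $[x]_E$ if $x\in S$, and $\bot$ otherwise. Each draw has at most $m+1$ labels. A set $D$ hides $x$ exactly when $\ell(x)=\bot$ or $\ell(x)$ is the label of a member of $D$.

### Proof of Lemma 3.1 on separators

Rules have finitely many premises, so Zorn's lemma extends every $q$-free set to a maximal one.

(a) If $x\not\sim y$, then after possibly exchanging $x$ and $y$ there are $H$ and $q$ with $q\in C(H\cup\{x\})\setminus C(H\cup\{y\})$. A maximal $q$-free extension of $H\cup\{y\}$ contains $y$ and omits $x$. If $\neg x\not\sim\neg y$, apply this to the negations and negate the resulting set.

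(b) For a maximal $q$-free $D$, let $G_D$ be the event that $q$ is not reported on $D$. Then $\Pr[G_D]\ge\tau$. If $x\notin D$, maximality gives $q\in C(D\cup\{x\})$. When $G_D$ holds and $D$ hides $x$, the query $q$ is not reported on $D\cup\{x\}$. This has probability at most $\eta$.

The same event serves for $\neg D$, because $\neg D$ hides $x$ exactly when $D$ hides $\neg x$. ∎

### Proof of Lemma 3.2 on chains

(a) By Lemma 3.1(b), $D_i$ fails to hide $y_i$ with probability at least $\tau-\eta$. In that case $\ell(y_i)\ne\bot$ and $\ell(y_i)\neq\ell(y_j)$ for all $j>i$. On any draw, at most $m$ indices have this property. Taking expectations gives $k(\tau-\eta)\le m$.

(b) Call $i$ good if $G_{D_i}$ holds. Count the ordered pairs $(i,j)$ of good indices with $\ell(y_i)=\ell(y_j)$. If $r$ indices are good, Cauchy–Schwarz gives at least $r^2/(m+1)$ pairs. Since $\mathbb E r\ge\tau k$, the expected count is at least $\tau^2k^2/(m+1)$.

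The diagonal contributes at most $k$. For $i<j$, if $(i,j)$ or $(j,i)$ is counted, then $G_{D_i}$ holds and $D_i$ hides $y_j\notin D_i$. This has probability at most $\eta$. Hence

$$\frac{\tau^2k^2}{m+1}\le k+\eta k^2\le k+\frac{\tau^2k^2}{2(m+1)},$$

which gives the bound. ∎

### Proof of Lemma 3.3 on information

Choose $x\in X$ uniformly and independently of $\omega$, and put $Y=(\omega,\ell(x))$. Then

$$I(x;Y)=H(\ell(x)\mid\omega)\le\log(m+1).$$

The bound is $\log m$ if the label $\bot$ never occurs.

Let $b_V$ indicate that $x\in D_V$. The claim $x$ corresponds to its sequence of branches in the tree, so the chain rule gives

$$I(x;Y)=\sum_V\mu_V\,I(b_V;Y\mid x\in V).$$

Fix $V$ and write $G=G_{D_V}$. Let $s$ indicate that $D_V$ hides $x$. The variable $Y$ determines $s$ and whether $G$ holds, and $G$ is independent of $x$. Therefore

$$I(b_V;Y\mid x\in V)\ \ge\ \Pr[G]\cdot I(b_V;s\mid x\in V,\ G).$$

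Under this conditioning, $b_V=1$ has probability $p_V$ and forces $s=1$. If $b_V=0$, then $s=1$ has some probability $\delta'\le\eta/\Pr[G]\le\delta$, by Lemma 3.1(b). The right side is thus $\Pr[G]\,J_{\delta'}(p_V)$.

Turning further zeros into ones cannot increase information, so $J_{\delta'}\ge J_\delta$. Finally, $\Pr[G]\ge\tau$. ∎

### Proof of Theorem 4.1 on cancellation

(a) When $S=U$, every derivation maps to a source derivation. The representation is therefore $(\sigma,0)$-accurate. Since $J_0=h$, Lemma 3.3 and (1) give $m\ge|X|^\tau$ for every finite set $X$ of inequivalent claims.

(b) By Lemma 3.1(a), at most one $E^*$-class meets the intersection of all separators. Choose a member of every other class. Each lies outside some separator, so it belongs to $S$ with probability at least $\tau-\eta$. The chosen claims that belong to $S$ lie in distinct $E$-classes. Take expectations.

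(c) The context $\{x_i\}$ distinguishes $x_i$ from $x_j$, so the index is at least $n$.

Put $K=\lceil1/\eta\rceil$ and choose $g:[n]\to[K]$ uniformly. Ignore $z_{ij}$ when $g(i)=g(j)$. Merge the $x_i$ by colour, merge all remaining $z_{ij}$, and leave $q$ alone. With negations, there are at most $2(K+2)$ classes.

A $q$-free fact set contains at most one $x_i$, no $z_{ij}$, and not $q$. Each source rule that concludes the class of the $z_{ij}$ needs two different colours, so $q$ is not reported.

A fact set that derives $q$ contains $q$, or some $z_{ij}$, or some pair $x_i,x_j$. In the first case $q$ is reported. In the others it is reported unless $g(i)=g(j)$, which has probability $1/K\le\eta$.

The query $\neg q$ has a singleton class that occurs in no rule, so it is answered exactly. The same holds for the negated queries in the constructions below. ∎

### Proof of Theorem 4.2 on the size of accurate representations

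(a) If $\eta=0$, Lemma 3.3 and (1) give $m+1\ge N^\tau$. If $\eta(m+1)>\tau^2/2$, the bound is immediate. Assume therefore that $0<\eta(m+1)\le\tau^2/2$. Then $\eta\le\tau/2$, and $\Lambda=\log(1/\delta)\ge1$.

Choose a set $X$ of $\min\{N,\lceil\delta^{-1/\tau}\rceil\}$ inequivalent claims, and a splitting tree for it. Then

$$\log|X|\le1+\Lambda/\tau\le2\Lambda/\tau. \tag{2}$$

*Depth.* Fix a path from the root. At each node $V$ where the path enters $V\cap D_V$, choose a claim in $V\setminus D_V$. In path order, these claims and separators satisfy Lemma 3.2(a). There are therefore at most $2m/\tau$ such nodes.

At each other internal node of the path, choose a claim in $V\cap D_V$. Lemma 3.2(b) bounds the number of these nodes by $2(m+1)/\tau^2$. The depth is thus at most $4(m+1)/\tau^2\le2/\eta$, and

$$\delta\sum_V\mu_V\le2/\tau. \tag{3}$$

*Loss at one node.* Put $w=p(1-p)$ and $r=p+(1-p)\delta$. The entropy of the bit given the signal is $r\,h(p/r)$. The standard inequality $h(u)\le2\sqrt{u(1-u)}$ gives

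$$h(p)-J_\delta(p)=r\,h(p/r)\le2\sqrt{\delta w}. \tag{4}$$

We also have $h(p)\ge w\log\frac1p+w\log\frac1{1-p}=w\log\frac1w\ge2w$.

*Total loss.* Write $w_V=p_V(1-p_V)$. We bound $\sum_V\mu_V\sqrt{\delta w_V}$ in two parts.

If $w_V\ge\sqrt\delta$, then $\sqrt{\delta w_V}\le\delta^{1/4}w_V\le\delta^{1/4}h(p_V)/2$. By (1) and (2), these nodes contribute at most $\delta^{1/4}\Lambda/\tau$. This is less than $3/\tau$, since $\delta^{1/4}\log(1/\delta)\le4/(e\ln2)$.

If $w_V<\sqrt\delta$, then $h(p_V)\ge w_V\Lambda/2$. By (1) and (2), the sum of $\mu_Vw_V$ over these nodes is at most $4/\tau$. By Cauchy–Schwarz and (3), they contribute at most $\sqrt{(2/\tau)(4/\tau)}<3/\tau$.

Lemma 3.3, (1), and (4) now give

$$\log(m+1)\ge\tau\log|X|-2\tau\cdot\frac6\tau=\tau\log|X|-12 .$$

Since $|X|^\tau\ge\min\{N^\tau,\tau/\eta\}$, this proves (a).

(b) Theorem 4.1(c) gives size $O(1/\eta)$ when $\eta>0$. It remains to give a system with size $O(N^\tau)$.

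Put $d=\lceil\log N\rceil$. Take claims $x_A$ for $A\subseteq[d]$, selectors $u_1,\dots,u_d$, and $q$. The rules are

$$\{x_A,u_i\}\to q\quad(i\in A),\qquad\{u_i,u_j\}\to q\quad(i\ne j).$$

The contexts $\{u_i\}$ distinguish all the $x_A$, so the index is at least $N$.

Choose $\Gamma\subseteq[d]$ uniformly among the sets of size $\lceil\tau d\rceil$. Merge $x_A$ and $x_{A'}$ when $A\cap\Gamma=A'\cap\Gamma$, and ignore nothing. There are no omissions. The size is $2(2^{\lceil\tau d\rceil}+d+1)=O(N^\tau)$.

A $q$-free fact set contains at most one selector. If it contains none, no source rule applies. If it contains $u_i$, then each of its $x_A$ has $i\notin A$. When $i\in\Gamma$, the same holds throughout the classes of these claims, so again no source rule applies. Finally, $\Pr[i\notin\Gamma]\le\sigma$. ∎

### Proof of Theorem 4.3 on unary rules

*Lower bound.* For unary rules, $C(B)=C(\emptyset)\cup\bigcup_{x\in B}C(\{x\})$. A query in $C(\emptyset)$ has no free set. Every other query $q$ has exactly one maximal $q$-free set,

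$$D_q=\{x\mid q\notin C(\{x\})\}.$$

Choose one query for each distinct set $D_q$. Mutually derivable queries have the same set, so derivability partially orders the chosen queries. List them so that none derives an earlier one. Then $q_i\notin D_{q_i}$, and $q_j\in D_{q_i}$ for $i<j$.

By Lemma 3.2(a), there are at most $L=2m/(\tau-\eta)$ separators, counting negations. Lemma 3.1(a) gives $N\le2^L$, so $m\to\infty$ with $N$. Take a splitting tree on $N$ inequivalent claims. No separator occurs twice on a path, so $\sum_V\mu_V\le L$.

Fix $p_0\in(0,1-\delta)$ and put $b_0=\log\frac1{p_0+\delta}>0$. Mutual information is the average divergence of the conditional signal distributions from their mixture. Keeping only the term for bit 1 gives

$$J_\delta(p)\ge p\log\frac1{p+\delta}.$$

Using $h(p)\le p\log(e/p)$, we distinguish three ranges.

- For $p<1/L$, we have $h(p)\le\log(eL)/L$.
- For $1/L\le p\le p_0$, we have $h(p)\le J_\delta(p)\log(eL)/b_0$.
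- On $[p_0,1)$, the ratio $h/J_\delta$ is continuous. It tends to $1/(1-\delta)$ as $p\to1$, because $J_\delta(1-u)=h(u(1-\delta))-u\,h(\delta)$. It is therefore bounded, and is at most $\log(eL)/b_0$ for large $N$.

For large $N$, (1) and Lemma 3.3 give

$$\log N\le\log(eL)+\frac{\log(eL)\log(m+1)}{\tau b_0}=(1+o(1))\frac{(\log m)^2}{\tau b_0}.$$

As $p_0\to0$, $\tau b_0$ tends to $\lambda$. This proves the lower bound.

*Upper bound.* Take claims $x_A$ for $A\in[n]^k$, queries $q_{ij}$ for $(i,j)\in[k]\times[n]$, and claims $z_{Aij}$ for $j\ne A_i$. The rules are

$$\{x_A\}\to z_{Aij},\qquad\{z_{Aij}\}\to q_{ij}\qquad(j\ne A_i).$$

Different $x_A$ derive different queries, so the index is at least $n^k$.

Fix $\rho\in(0,\delta)$. Choose $\Gamma\subseteq[k]$ uniformly among the sets of size $\lceil\tau k\rceil$, and put $T=\lceil k\rho^{-|\Gamma|}\rceil$. Choose $W_1,\dots,W_T\subseteq\Gamma\times[n]$, including each pair in each set independently with probability $\rho$.

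Let $t(A)$ be the least $t$ such that $(i,A_i)\in W_t$ for all $i\in\Gamma$. It is undefined with probability $(1-\rho^{|\Gamma|})^T\le e^{-k}$. Define the representation as follows.

- Ignore $x_A$ if $t(A)$ is undefined. Merge the other $x_A$ according to $t(A)$.
- Ignore $z_{Aij}$ if $t(A)$ is defined and $(i,j)\in W_{t(A)}$. Merge the other $z_{Aij}$ according to $(i,j)$.
- Keep each query in its own class.

The size is at most $2(T+2kn)$.

Suppose that $B$ is $q_{ij}$-free. It then contains neither $q_{ij}$ nor any $z_{Aij}$, and each $x_A\in B$ has $A_i=j$. Suppose also that $i\in\Gamma$. For $x_A\in B\cap S$ we have $(i,j)\in W_{t(A)}$, so every $z_{A'ij}$ with $t(A')=t(A)$ is ignored. Hence $q_{ij}$ is not reported. It is therefore invented with probability at most $\Pr[i\notin\Gamma]\le\sigma$.

Suppose instead that $q_{ij}\in C(B)\setminus B$. Then $B$ contains $x_A$ or $z_{Aij}$ for some $A$ with $A_i\neq j$. The query is reported if both of these claims are in scope. Given $\Gamma$, the value $t(A)$ is independent of which sets contain $(i,j)$. The omission probability is thus at most

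$$e^{-k}+(\tau+1/k)\rho,$$

which is below $\eta=\tau\delta$ for large $k$.

Put $\lambda'=\tau\log(1/\rho)$, $k=\lceil\sqrt{(\log N)/\lambda'}\rceil$, and $n=\lceil N^{1/k}\rceil$. Both $\log T$ and $\log(kn)$ are $(1+o(1))\sqrt{\lambda'\log N}$. Letting $\rho\to\delta$ completes the proof. ∎

### Proof of Lemma 5.1 on small samples

For $t\le v$, use monotonicity. For $t>v$, let $F$ be a $t$-sample, and let $F'$ keep its starless members and the first $v$ instances of each other pattern. Call a claim *early* if it mentions no identifier from a filling of $F\setminus F'$. We show, by induction on derivation height, that every early $c\in C(F)$ belongs to $C(F')$.

An early member of $F$ belongs to $F'$. Otherwise, let $P\to c$ be the last rule of a derivation of least height. It mentions at most $v$ identifiers, so it meets at most $v$ fillings.

Permute the fillings of each pattern, position by position, so that those met by $c$ stay fixed and all those met by the rule come among the first $v$. The resulting permutation of identifiers preserves $F$ and $R$, and hence derivation heights. The image of the rule has conclusion $c$ and early premises of smaller height. The induction hypothesis applies to them.

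Nullary queries are early, which proves the lemma. ∎

### Proof of Lemma 5.2 on bounded covers

Let $s$ be the number of predicates. Start with the $s$ patterns whose arguments are all stars. We maintain $B\subseteq\mathrm{all}(\Pi)$ through the following rounds.

First delete the starless patterns that are not in $B$. Then try to build a $v$-sample inside $B$, one instance at a time. Let $Y$ contain the identifiers of $\Pi$ and of the fillings chosen so far in this round. Each new filling must avoid $Y$. We always have $|Y|\le a(v+1)|\Pi|$. If the sample is completed, stop.

Otherwise the construction fails at a starred pattern $\pi$. Every instance of $\pi$ in $B$ then has a filling that meets $Y$. Replace $\pi$ by the patterns obtained by putting one member of $Y$, not already in $\pi$, in place of one star. There are at most $a|Y|$ of these, and $B$ remains covered. Start a new round.

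A replacement multiplies $|\Pi|$ by at most $\kappa=1+a^2(v+1)$. Let $n_j$ count the patterns with $j$ stars. Each replacement decreases $(n_a,\dots,n_1)$ lexicographically. After $i$ replacements, the entries of this vector sum to at most $\kappa^is$.

The finite decreasing sequences in $\mathbb N^a$ that obey these bounds form a computable, finitely branching tree, which does not depend on $B$. The lexicographic order is well founded, so the tree has no infinite branch. By König's lemma it is finite, and exhaustive search computes its height $r$. The procedure stops after at most $r$ replacements, so $\beta=\kappa^rs$ suffices. ∎

### Proof of Theorem 5.3 on finite representations of schemas

*(a) implies (b).* Suppose that $\Pi$ does not pass. By Lemma 5.1, some query $q\in C(\mathrm{all}(\Pi))$ is derived from no sample of $\Pi$.

Call a finite $A\subseteq\mathrm{all}(\Pi)$ *quiet* if $A\cup F$ is $q$-free for every sample $F$ whose fillings avoid the identifiers of $A$. The empty set is quiet. A finite subset of $\mathrm{all}(\Pi)$ that derives $q$ is not. Adding its members one at a time gives a quiet $A$ and a claim $x\in\mathrm{all}(\Pi)$ such that $A\cup\{x\}$ is not quiet.

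Fix any $k$. Take a sample $F$ witnessing that $A\cup\{x\}$ is not quiet. Enlarge it with unused identifiers until it has at least $k$ instances of each starred pattern. Then $H=A\cup F$ is $q$-free and $q\in C(H\cup\{x\})$. Since $x\notin H$, the claim $x$ is an instance of a starred pattern $\pi\in\Pi$.

Put $y_1=x$, and let $y_2,\dots,y_k$ be distinct instances chosen for $\pi$ in $F$. Their $k$ fillings are pairwise disjoint and avoid the identifiers of $\pi$. Let $\theta_i$ exchange the fillings of $y_1$ and $y_i$ position by position, with $\theta_1$ the identity. It exchanges $y_1$ and $y_i$ and fixes the other $y_j$.

The set $\theta_i(H)$ is therefore $q$-free, contains every $y_j$ with $j\ne i$, and derives $q$ once $y_i$ is added. Extend it to a maximal $q$-free set $D_i$. Then $y_i\notin D_i$, and Lemma 3.2(a) gives $m\ge(\tau-\eta)k$. Since $k$ is arbitrary, (a) fails.

*(b) implies (c).* This is immediate.

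*(c) implies (d).* Up to permutations of identifiers, there are finitely many pairs $(\Pi,F)$ with $|\Pi|\le\beta$ and $F$ a $v$-sample of $\Pi$. For each, fix derivations from $F$ of all members of $Q\cap C(F)$. There is then a number $n$, depending only on the schema and $Q$, such that each pair and its derivations mention at most $n$ identifiers.

Given $B$, take $\Pi$ and $F$ from Lemma 5.2. Since $\Pi$ passes,

$$Q\cap C(F)=Q\cap C(B)=Q\cap C(\mathrm{all}(\Pi)). \tag{5}$$

Let $Y$ be the set of identifiers in $\Pi$, $F$, and their derivations. The hash $g$ is injective on $Y$ with probability at least $1-\binom n2/K$. Suppose that it is.

The derivations then lie in scope, and $F\subseteq B$. By (5), every member of $Q\cap C(B)$ is reported.

For the converse, identify the class of $x\in S$ with the claim $g(x)$, treating colours as identifiers. A source rule is the image of a template instance under a map that is injective on each atom. It is therefore itself a rule of $R$.

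Let $\theta$ be a permutation of the identifiers that agrees with $g$ on $Y$. Each $x\in B\cap S$ is an instance of some $\pi\in\Pi$, and then $g(x)$ is an instance of $\theta(\pi)$. Thus $\alpha(B)\subseteq\theta(\mathrm{all}(\Pi))$. Every reported query belongs to

$$Q\cap C(\theta(\mathrm{all}(\Pi)))=Q\cap C(\mathrm{all}(\Pi)),$$

which equals $Q\cap C(B)$ by (5). This proves (d) with $\gamma=\binom n2$.

*(d) implies (a).* Take $K>2\gamma$ and $\sigma=\eta=\gamma/K$.

*Decidability.* Compute $\beta$ and enumerate, up to permutations, the finitely many $\Pi$ with $|\Pi|\le\beta$. Both $\mathrm{all}(\Pi)$ and a $v$-sample are invariant under the permutations that fix a known finite set of identifiers pointwise.

Under that group, claims and rules fall into finitely many orbits, which can be listed. Each stage of the closure is a union of orbits of claims. An orbit is added when a representative rule concludes in it and has all its premises in orbits already reached. Both closures are therefore computable, and (c) can be decided. ∎

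### Proof of Corollary 5.4 on dependence on the error

If the conditions of Theorem 5.3 fail, no finite representation is $(\varepsilon,\varepsilon)$-accurate for $\varepsilon<1/2$. Otherwise, hashing with $\lceil\gamma/\varepsilon\rceil+1$ colours has size $O(\varepsilon^{-a})$. Theorem 4.2(a), with $N=\infty$ and $\sigma=\eta=\varepsilon$, gives the lower bound $\Omega(1/\varepsilon)$. ∎
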